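# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR TRUST-REGION NEWTON MINIMIZATION OF AN EXACT DIFFERENTIABLE PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavala and Anitescu solve nonlinear programs by applying a trust-region Newton method, without third derivatives, to a bound-constrained exact penalty problem. They prove that the rate is Q-superlinear when the data are three times continuously differentiable, the penalty parameters are suitable, the Newton systems are eventually solved exactly, and the iterates converge to a solution satisfying the strong second-order condition. We give a short, self-contained proof of this theorem. One expansion of the quadratic model about the Cauchy point shows that all late steps are accepted, and the Newton residual condition then gives the rate. No face identification theorem, global convergence theorem, or analysis of minor iterates is used. The argument yields a Q-quadratic rate under the same assumptions, and a Q-superlinear rate for inexact solves whose relative residuals tend to zero.

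**Key words.** nonlinear programming, exact differentiable penalty, trust-region, Newton, Cauchy step, superlinear convergence

**AMS subject classifications.** 65K05, 90C30, 90C53

## 1. Problem Definition and Previous Work

Our subject is the nonlinear program (NLP)

$$\min_x\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Write $w=(x,\lambda)$, $\mathcal L(w)=f(x)+\lambda^Th(x)$, and $X=\operatorname{diag}(x)$. Building on Di Pillo and Grippo [10], Bertsekas [3, pp. 229–230] introduced the exact differentiable penalty function

$$P(w)=\mathcal L(w)+\tfrac12\alpha\|h(x)\|^2+2\beta\,\nabla_x\mathcal L(w)^TX\,\nabla_x\mathcal L(w),\qquad \alpha,\beta>0, \tag{1.2}$$

and the associated problem

$$\min_w\ P(w)\quad\text{s.t.}\quad w\in\Omega:=\mathbb R^n_+\times\mathbb R^m. \tag{1.3}$$

Zavala and Anitescu [15] solve (1.3) by the trust-region Newton method of Lin and Moré [12], dropping the third derivatives of $f$ and $h$ from $\nabla^2P$. Their main convergence theorem [15, Theorem 5.3] states that, for suitable $\alpha,\beta$, convergence to a solution satisfying the strong second-order condition is Q-superlinear. The difficulty is that $\nabla^2P$ is only known to be positive definite on a subspace. The model can therefore be nonconvex even at the solution, and a decrease in the model does not by itself force the step to be short.

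The proof in [15], the only one known to us, adapts the analysis of [12] and relies on the following ingredients:

- i) the convergence theorem of Burke, Moré, and Toraldo [5] for projected gradients at Cauchy points;
- ii) finite identification of the face exposed by the gradient [12, Theorems 3.2 and 3.3];
- iii) a lower bound on the model decrease, obtained from sufficient decrease conditions on the minor iterates [12, Lemma 5.2 and Theorem 5.3];
- iv) estimates comparing the step, the reduced gradient, and the error [12, Theorem 5.4].

Other local analyses include those of Lescrenier [11] for degenerate bound constraints and of Baraldi and Kouri [1] for a different method for composite problems. The recent rate results in [13, 14] concern unconstrained problems with a positive definite Hessian at the limit.

We prove the theorem without (i)–(iv). The proof rests on two observations. (1) Near the solution, the squared length of the step is at most a constant times the model decrease at the Cauchy point. This holds at each iteration separately, whether or not a face has been identified. (2) Once the steps tend to zero, the Newton residual condition itself forces every variable with a positive limiting gradient onto its bound. Observation (1) takes the place of the classical unconstrained bound of the step by the gradient [7, Chapter 6]. Observation (2) reduces the rate to an inexact Newton estimate in the manner of [9].

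Section 2 fixes notation and assumptions. Section 3 proves the two facts about $P$ that we need. Section 4 states the algorithm and proves the main result, Theorem 4.2. Section 5, which that proof does not use, explains when the assumptions hold. Section 6 concludes.

## 2. Basic Properties and Notation

Norms are Euclidean, $\operatorname{Proj}$ is the projection onto $\Omega$, and $v_F$ is the subvector of $v$ indexed by $F$. The active set is $\mathcal A(w)=\{i\le n: w_i=0\}$.

A point $w$ is a *KKT point* of (1.1) if $0\le x\perp\nabla_x\mathcal L(w)\ge0$ and $h(x)=0$. It is *stationary* for (1.3) if $0\le x\perp\nabla_xP(w)\ge0$ and $\nabla_\lambda P(w)=0$. For any $t>0$, stationarity is equivalent to $\operatorname{Proj}(w-t\nabla P(w))=w$.

At a stationary point $w^*$ we define

$$g^*=\nabla P(w^*),\qquad \mathcal B=\{i: g_i^*>0\},\qquad \mathcal S=\{v\in\mathbb R^{n+m}: v_{\mathcal B}=0\}.$$

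Thus $\mathcal B\subseteq\mathcal A(w^*)$, and $g^*$ vanishes outside $\mathcal B$. The strong second-order condition (SSOC) of [15, (5.3)] is that, for some $\kappa>0$,

$$v^T\nabla^2P(w^*)v\ge\kappa\|v\|^2,\qquad v\in\mathcal S. \tag{2.1}$$

To state the conditions on $\alpha,\beta$, put $u=\nabla_x\mathcal L$ and $H=\nabla^2_{xx}\mathcal L$, let $J$ be the Jacobian of $h$, and set

$$G=J\sqrt X,\qquad M=I+4\beta\sqrt X H\sqrt X+2\beta\operatorname{diag}(u).$$

The thresholds for $\alpha,\beta$ in [15, Theorem 4.1] are chosen, in its proof, so that

$$M\succ0,\qquad 4\alpha\beta\,GM^{-1}G^T\succ I. \tag{2.2}$$

Our assumptions are the following, all of which are hypotheses of [15, Theorem 5.3].

- A1. $f$ and $h$ are of class $C^3$.
- A2. $w^*$ is stationary for (1.3) and satisfies (2.1).
- A3. $\alpha,\beta$ satisfy (2.2) at $w^*$.

As in [12], strict complementarity is not assumed.

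## 3. Properties of Exact Penalty Formulation

Define $W=\nabla^2\mathcal L$ and the diagonal matrices

$$K=\begin{bmatrix}4\beta X&\\&\alpha I_m\end{bmatrix},\qquad D=\begin{bmatrix}4\beta\operatorname{diag}(u)&\\&0\end{bmatrix}.$$

Then $P=\mathcal L+\frac12\nabla\mathcal L^TK\nabla\mathcal L$, and the product rule gives

$$\nabla P=\nabla\mathcal L+WK\nabla\mathcal L+\tfrac12D\nabla\mathcal L
=\begin{bmatrix}u+4\beta HXu+\alpha J^Th+2\beta\operatorname{diag}(u)u\\ h+4\beta JXu\end{bmatrix}, \tag{3.1}$$

$$\nabla^2P=Q+\sum_j(K\nabla\mathcal L)_j\,\frac{\partial W}{\partial w_j},\qquad Q:=W+WKW+WD+DW. \tag{3.2}$$

The symmetric matrix $Q$ is the approximate Hessian of [15, (4.14)].

**THEOREM 3.1.** *A stationary point of (1.3) at which (2.2) holds is a KKT point of (1.1).*

*Proof:* Put $z=\sqrt Xu$. By (3.1), the equations $\sqrt X\nabla_xP=0$ and $\nabla_\lambda P=0$ read

$$Mz+\alpha G^Th=0,\qquad h+4\beta Gz=0.$$

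Eliminating $z$ gives $(4\alpha\beta GM^{-1}G^T-I)h=0$. Hence $h=0$, $z=0$, and $Xu=0$. If $x_i=0$, then $0\le(\nabla_xP)_i=(1+2\beta u_i)u_i=M_{ii}u_i$, so $u_i\ge0$. □

This elimination is that of [3, Proposition 4.15] and [15]. It is our only use of A3, so A3 can be replaced below by any condition that makes $w^*$ a KKT point of (1.1).

**PROPERTY 1.** *Let A1 hold and let $w^*$ be a KKT point of (1.1). Then $Q(w^*)=\nabla^2P(w^*)$ and, as $w\to w^*$,*

$$\nabla P(w)=\nabla P(w^*)+Q(w)(w-w^*)+O(\|w-w^*\|^2). \tag{3.3}$$

*Proof:* Both $Q$ and $K\nabla\mathcal L=(4\beta Xu,\alpha h)$ are $C^1$, and the latter vanishes at $w^*$. By (3.2), both $Q(w)$ and $\nabla^2P(w)$ therefore equal $Q(w^*)+O(\|w-w^*\|)$. Integrating $\nabla^2P$ along the segment from $w^*$ to $w$ gives (3.3). □

The vanishing of the third-order term at KKT points is well known; see [3, 4, 15].

## 4. Trust-Region Newton

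We omit the index $k$ within an iteration. At the iterate $w=w^k\in\Omega$, with radius $\Delta>0$, define

$$g=\nabla P(w),\qquad Q=Q(w),\qquad \Psi(s)=g^Ts+\tfrac12s^TQs,\qquad p(t)=\operatorname{Proj}(w-tg)-w.$$

**Trust-Region Newton Algorithm**

Fix $\mu_0,\mu_2,\gamma,\eta_0\in(0,1)$, $\mu_1>0$, $0<\eta_1<\eta_2<1$, and $0<\sigma_1<\sigma_2<1<\sigma_3$.

1. **Test.** Stop if $w$ is stationary.

2. **Cauchy Search.** Find $t\in(0,1]$ such that $c=p(t)$ satisfies
$$\Psi(c)\le\mu_0\,g^Tc,\qquad\|c\|\le\mu_1\Delta. \tag{4.1}$$
The step size must not be needlessly small: either $t\ge\gamma$, or $t\ge\gamma\tilde t$ for some $\tilde t>0$ with
$$\Psi(p(\tilde t))\ge\mu_2\,g^Tp(\tilde t)\qquad\text{or}\qquad\|p(\tilde t)\|\ge\mu_1\Delta. \tag{4.2}$$

3. **Refinement.** Find $s$ with $w+s\in\Omega$ and
$$\Psi(s)\le\mu_0\Psi(c),\qquad\mathcal A(w+c)\subseteq\mathcal A(w+s),\qquad\|s\|\le\mu_1\Delta. \tag{4.3}$$

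4. **Update.** Let $\rho=(P(w+s)-P(w))/\Psi(s)$. Set $w^{k+1}=w+s$ if $\rho>\eta_0$, and $w^{k+1}=w$ otherwise. Choose
$$\Delta^{k+1}\in\begin{cases}[\sigma_1\min\{\|s\|,\Delta\},\ \sigma_2\Delta]&\text{if }\rho\le\eta_1,\\ [\sigma_1\Delta,\ \sigma_3\Delta]&\text{if }\eta_1<\rho<\eta_2,\\ [\Delta,\ \sigma_3\Delta]&\text{if }\rho\ge\eta_2.\end{cases}$$

This description includes the method of [15]. Condition (4.1) is their (5.9), and (4.3) is contained in their (5.10)–(5.12). How the minor iterations produce $s$ will not matter. The safeguard (4.2) is left implicit in [15]. It belongs to the projected search of [5, 12], whose theorems they apply, and backtracking from $t=1$ by the factor $\gamma$ satisfies it with $\mu_2=\mu_0$.

We begin with the standard facts about the Cauchy step [5, 6].

**PROPERTY 2.** *Let $w$ be nonstationary and let $\|Q\|\le C$ with $C>0$. Then*

$$0<\|c\|\le\|p(1)\|,\qquad-\Psi(c)\ge\mu_0\|c\|^2/t, \tag{4.4}$$

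*and*

$$\|c\|\ge\gamma\mu_1\Delta\qquad\text{or}\qquad t\ge t_0:=\gamma\min\{1,\,2(1-\mu_2)/C\}. \tag{4.5}$$

*Proof:* For $\tau>0$ we have $p(\tau)\ne0$. Each component $p_i(\tau)$ equals $-\min\{\tau g_i,w_i\}$ if $i\le n$ and $g_i>0$, and equals $-\tau g_i$ otherwise. Hence $\|p(\tau)\|$ is nondecreasing, $\|p(\tau)\|/\tau$ is nonincreasing, and $-g^Tp(\tau)\ge\|p(\tau)\|^2/\tau$. With (4.1), this gives (4.4).

If $t\ge\gamma$, then (4.5) is immediate. Otherwise $t\ge\gamma\tilde t$ and (4.2) holds. Its first alternative gives

$$\tfrac12C\|p(\tilde t)\|^2\ge-(1-\mu_2)g^Tp(\tilde t)\ge(1-\mu_2)\|p(\tilde t)\|^2/\tilde t,$$

so $t\ge t_0$. Its second gives $\|c\|\ge\|p(\gamma\tilde t)\|\ge\gamma\|p(\tilde t)\|\ge\gamma\mu_1\Delta$. □

The next result contains observation (1). All $O(\cdot)$ and $o(\cdot)$ terms refer to $k\to\infty$.

**THEOREM 4.1.** *Let the algorithm generate an infinite sequence $w^k\to w^*$, and let A1–A3 hold. Then $s^k\to0$ and $\rho^k\to1$. In particular, all sufficiently late steps are accepted, and $\Delta^k$ is bounded away from zero.*

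*Proof:* By Theorem 3.1 and Property 1, $Q\to\nabla^2P(w^*)$. Thus $\|Q\|\le C$ for some constant $C$ and, for large $k$,

$$v^TQv\ge\tfrac12\kappa\|v\|^2,\qquad v\in\mathcal S. \tag{4.6}$$

Put $\delta=\sqrt{-\Psi(c)}$. By (4.4), $\delta>0$ and $\|c\|=O(\delta)$. Since $w^*$ is stationary, $\|c\|\le\|p(1)\|\to0$, and so $\delta\to0$. We claim that

$$\|s\|=O(\delta). \tag{4.7}$$

In the first case of (4.5), we have $\|s\|\le\mu_1\Delta\le\|c\|/\gamma$, as required.

In the second case, $t\ge t_0$. Put $v=s-c$. By (4.3), $v$ vanishes on $\mathcal A(w+c)$, and outside that set $c_i=-tg_i$. Therefore $g^Tv=-c^Tv/t$. For $i\in\mathcal B$ we have $w_i-t_0g_i\to-t_0g_i^*<0$. Hence, for large $k$, $\mathcal B\subseteq\mathcal A(w+c)$ and so $v\in\mathcal S$. Using $\Psi(s)\le0$ and expanding about $c$, we obtain

$$\delta^2\ \ge\ \Psi(s)-\Psi(c)\ =\ (Qc-c/t)^Tv+\tfrac12v^TQv\ \ge\ -(C+1/t_0)\|c\|\,\|v\|+\tfrac14\kappa\|v\|^2 .$$

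Since $\|c\|=O(\delta)$, this quadratic inequality gives $\|v\|=O(\delta)$, and (4.7) follows.

In particular, $s\to0$. Taylor's theorem and $Q\to\nabla^2P(w^*)$ now give

$$P(w+s)-P(w)-\Psi(s)=o(\|s\|^2)=o(\delta^2),$$

whereas $-\Psi(s)\ge\mu_0\delta^2$ by (4.3). Hence $\rho\to1$. Eventually $\rho>\max\{\eta_0,\eta_2\}$, and from then on every step is accepted and the radius does not decrease. □

This is the conclusion of [15, Theorem 5.2]. The fact that a projected gradient step with $t\ge t_0$ reaches the bounds in $\mathcal B$ goes back at least to Bertsekas [2]. We never need to show that such a step occurs, because (4.7) is immediate in the other case.

A rate of convergence requires accurate Newton steps. We say that $s$ satisfies the *residual condition* with tolerance $\xi\ge0$ if there is an index set $F$ such that

$$(w+s)_i=0\quad(i\notin F),\qquad\|(g+Qs)_F\|\le\xi\|g_F\|. \tag{4.8}$$

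This covers [15, (5.17)], where $F$ indexes the free variables of the last Newton solve and the rate theorem takes $\xi=0$.

**THEOREM 4.2 (main theorem).** *Let the algorithm generate an infinite sequence $w^k\to w^*$, and let A1–A3 hold. Fix $\mu^*>0$ and tolerances $\xi^k\to0$. Assume that, for large $k$, (4.8) holds with $\xi=\xi^k$ whenever $\|s^k\|\le\mu^*\Delta^k$. Then*

$$\|w^{k+1}-w^*\|=O\big(\xi^k\|w^k-w^*\|+\|w^k-w^*\|^2\big). \tag{4.9}$$

*Thus $w^k\to w^*$ Q-superlinearly. The rate is Q-quadratic if $\xi^k=O(\|w^k-w^*\|)$, and in particular if $\xi^k=0$.*

*Proof:* Let $k$ be large. By Theorem 4.1, $w^{k+1}=w+s$ and $\|s\|\le\mu^*\Delta$, so (4.8) holds for some $F=F^k$. Put $e=\|w-w^*\|$ and $d=w^{k+1}-w^*$.

Since $s\to0$, we have $g+Qs\to g^*$, while $\|(g+Qs)_F\|\le\xi\|g\|\to0$. Hence, for large $k$, $F$ contains no index of $\mathcal B$. This means that $g_F^*=0$, and so $\|g_F\|=O(e)$.

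If $i\notin F$, then $w_i^{k+1}=0$, which for large $k$ forces $w_i^*=0$. Thus $d$ vanishes outside $F$. Consequently $d\in\mathcal S$ and $d^Tg^*=0$.

Adding $Qs$ to (3.3) gives $g+Qs=g^*+Qd+O(e^2)$. Taking the inner product with $d$ and using (4.6) and (4.8), we find

$$\tfrac12\kappa\|d\|^2\ \le\ d^TQd\ =\ d_F^T(g+Qs)_F+O(e^2)\|d\|\ =\ O(\xi e+e^2)\,\|d\|.$$

This proves (4.9). □

The case $\xi^k=0$ contains [15, Theorem 5.3], with a quadratic rate in place of a superlinear one. The hypothesis $\|s^k\|\le\mu^*\Delta^k$ of that theorem holds automatically for large $k$. The sets $F^k$ need not become constant.

## 5. Verification of the Assumptions

Theorem 4.2, like the original, takes A2 and A3 as hypotheses. For completeness we record the standard arguments that supply them (compare [3, 7, 15]). Throughout, A1 is in force.

**5.1. Choice of $\alpha,\beta$.** At a point of $\Omega$, the gradients of $h$ and of the active bounds are linearly independent (LICQ) exactly when $G$ has full row rank. On a compact set of such points, $GG^T\succeq\sigma I$ for some $\sigma>0$, and $0\prec M\preceq2I$ for all sufficiently small $\beta$. For such $\beta$, condition (2.2) holds on the whole set once $2\alpha\beta\sigma>1$.

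**5.2. Second-Order Condition.** Let $w^*$ be a KKT point of (1.1) satisfying LICQ and strict complementarity. Assume that $a^THa>0$ for every nonzero $a$ with $Ja=0$ and $a_{\mathcal A(w^*)}=0$. Then A2 holds for each $\beta>0$ and all sufficiently large $\alpha$.

Indeed, (3.1) gives $g^*=(u+2\beta\operatorname{diag}(u)u,\,0)$, so $w^*$ is stationary and $\mathcal B=\mathcal A(w^*)$. For $v=(a,b)\in\mathcal S$ we have $Dv=0$, and Property 1 gives

$$v^T\nabla^2P(w^*)v=\Big[a^THa+2b^TJa+4\beta\|\sqrt X(Ha+J^Tb)\|^2\Big]+\alpha\|Ja\|^2.$$

Suppose $Ja=0$ and $v\ne0$. The bracket is positive, by the curvature assumption if $a\ne0$ and by LICQ if $a=0$. Debreu's lemma [8] states that if a quadratic form $q_1$ is positive at all nonzero zeros of a positive semidefinite form $q_2$, then $q_1+\alpha q_2$ is positive definite for large $\alpha$. Applying it on $\mathcal S$ gives (2.1).

**5.3. Stationarity of the Limit.** With the usual choice $\eta_0\le\eta_1$, the limit of a convergent infinite sequence of iterates is automatically stationary.

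Suppose it is not. Then $\|c\|/t\ge\|p(1)\|\ge\varepsilon>0$ for large $k$. By (4.3)–(4.5),

$$-\Psi(s)\ge\mu_0^2\,\varepsilon\,\|c\|\ge\mu_0^2\,\varepsilon\min\{\gamma\mu_1\Delta,\ t_0\varepsilon\}. \tag{5.1}$$

For $\|s\|\le1$ the model error is $O(\|s\|^2)$, so (5.1) and $\|s\|\le\mu_1\Delta$ give $|\rho-1|=O(\|s\|)$. Hence there is $r>0$ such that, for large $k$, the radius decreases only when $\|s\|\ge r$. The new radius is then at least $\sigma_1\min\{r,r/\mu_1\}$, so the radii are bounded away from zero.

Each rejection multiplies the radius by at most $\sigma_2$, so infinitely many steps are accepted. By (5.1), each late accepted step lowers $P$ by at least a fixed amount. This contradicts the convergence of $P(w^k)$.

## 6. Conclusions

Under A1–A3 and convergence of the iterates, the rate theorem of Zavala and Anitescu follows from two applications of the second-order condition. The first, to the difference between the trial step and the Cauchy step, bounds the step and gives acceptance. The second, to the new error, gives the rate, which is Q-quadratic for exact Newton solves. The structure of the penalty function enters Section 4 only through the conclusions of Property 1. The same proof therefore applies to any $C^2$ objective on $\Omega$ with a continuous symmetric Hessian approximation satisfying those conclusions.
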